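\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cst}{\mathcal{ST}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\title{Deformation-Stable Scaling-Translation-Equivariant Operators Are Deep Networks with Low-Frequency Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional networks with non-expansive layers and low-frequency filters are known to be stable to input deformations. We prove a converse. Consider any scaling-translation-equivariant ($\cst$-equivariant) operator that is local, stable to additive noise, and stable to deformations. On images of resolution $N$ and at any fixed accuracy, it is uniformly approximated by a network with $O(\log N)$ layers, non-expansive in the maximum norm, whose filters have $O(\log N)$ frequencies per axis. The usual layer-by-layer estimate certifies this network with a deformation constant $O(\log^2N)$. At polylogarithmic depth, the three lowest spatial modes suffice, and two do not. Depth cannot be replaced by width: with $L$ layers, the number of frequencies needed per axis is $N^{1/L}$ up to logarithmic factors, with or without interaction between scales. Thus, up to logarithmic factors, the deep low-frequency architecture is necessary as well as sufficient for deformation-stable equivariance.
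\end{abstract}

\section{Introduction}

Two geometric principles guide the design of convolutional neural networks (CNNs): a representation should be equivariant to a symmetry group, and it should change little under small deformations of the input \cite{mallat,gdl}. The first principle is known to determine the linear layers, since equivariant linear maps are group convolutions \cite{kondor,cohen}. For the second, the theory runs in one direction. One chooses an architecture and proves that it is stable by adding up one error term per layer.

The ScDCFNet of Zhu, Qiu, Calderbank, Sapiro and Cheng \cite{zhu} shows this asymmetry clearly. Joint convolution over space and scale is proved there to be necessary and sufficient for layerwise $\cst$-equivariance. The filters are then truncated to a few Dirichlet eigenfunctions and bounded in norm, and this is proved to be sufficient for stability. What is lost in the second step is not known. An operator might be stable through global cancellations that no network of this kind can reproduce. Universal approximation theorems do not settle the matter, as they place no bound on the weights or on the roughness of the filters, and these are the quantities that enter the stability estimate.

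This paper supplies the missing direction. We prove three results for images of resolution $N$.
\begin{enumerate}
\item Every stable $\cst$-equivariant operator is approximated by a normalized ScDCFNet of depth $O(\log N)$ with $O(\log N)$ modes per axis (Theorem~\ref{thm:main}). Up to logarithmic factors, this characterizes the stable operators (Corollary~\ref{cor:iff}).
\item At polylogarithmic depth, the filter expansion can be truncated to its first three spatial modes, and no further (Theorem~\ref{thm:three}).
\item At depth $L$, about $N^{1/L}$ modes per axis are sufficient, and they are necessary at any width (Theorem~\ref{thm:lower}). In particular, a polylogarithmic stability certificate requires depth $\Omega(\log N/\log\log N)$.
\end{enumerate}

No multiscale or compositional structure is assumed of the operator. It is derived from stability. The main difficulty is that low-frequency filters blur their input at each of the $\log N$ scales, and non-expansive layers cannot amplify what has been lost. A constant factor lost per layer would cost a power of $N$. Our construction incurs only additive errors. It measures channels in the maximum norm and uses maxout-type activations (see Remark~\ref{rmk:model}).

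\section{Related Work}

\textbf{Deformation stability.} Stability estimates are known for scattering transforms \cite{mallat}, convolutional kernel networks \cite{bietti}, max filters \cite{cahill}, and networks with decomposed filters \cite{qiu,cheng,zhu,gao}. Getter and Trapasso \cite{getter} study which frequency tilings make a scattering network stable. All of these works start from an architecture. Without one, Sergeant-Perthuis et al.\ \cite{sergeant} show that Lipschitz operators on scalar fields in $L^p$, $p<\infty$, which commute exactly with diffeomorphisms are pointwise. They ask which operators commute approximately. Corollary~\ref{cor:iff} gives an answer for local $\cst$-equivariant operators.

\textbf{Approximation under constraints.} Yarotsky \cite{yarotsky} proves the universality of unconstrained equivariant CNNs. Anil, Lucas and Grosse \cite{anil} show that fully-connected networks with sorting activations and weights bounded in the maximum norm approximate all $1$-Lipschitz functions. Theirs is the closest earlier statement to Theorem~\ref{thm:main}, but it concerns additive perturbations only. Parkinson et al.\ \cite{parkinson} separate depths two and three for norm-bounded networks of unlimited width. Our separation is in terms of filter regularity and extends to nearly logarithmic depth.

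\textbf{Hierarchical matching.} The matching cost in Section~\ref{sec:construction} is a continuous planar version of the tree distance that Andoni, Krauthgamer and Onak \cite{ako} use to approximate edit distance. The link between hierarchical deformable matching and CNNs is familiar in vision \cite{girshick,revaud}. We pass from matching costs to functions by McShane's formula \cite{mcshane}. The hard images in Theorem~\ref{thm:lower} are built by repeated substitution over large alphabets, an idea used for strings in \cite{feldman,ako}.

\section{Stable Operators And Decomposed Filters}

Throughout, $D=[-1,1]^2$, $N\ge3$, and $c$ denotes a positive absolute constant that may change from line to line. An \emph{image} is a continuous function $x:\R^2\to[0,1]$. The set $\cX_N$ of images of \emph{resolution $N$} consists of the $N$-Lipschitz ones. It contains the bilinear interpolants of all pixel arrays with spacing $\sqrt2/N$ and values in $[0,1]$.

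\subsection{Stable $\cst$-Equivariant Operators}

We consider operators $\cF$ sending an image $x$ to a real function $\cF[x](u,\alpha)$ of position $u\in\R^2$ and scale $\alpha\in\R$. As in \cite{zhu}, $\cF$ is \emph{$\cst$-equivariant} if $\cF[D_{\beta,v}x]=T_{\beta,v}\cF[x]$ for all $\beta,v$, where
\[
D_{\beta,v}x(u)=x(2^{-\beta}(u-v)),\qquad T_{\beta,v}f(u,\alpha)=f(2^{-\beta}(u-v),\alpha-\beta).
\]
Equivalently,
\begin{equation}\label{eq:functional}
\cF[x](u,\alpha)=F\big(x(u+2^\alpha\,\cdot\,)\big),\qquad\text{where }F(x):=\cF[x](0,0).
\end{equation}
Every functional $F$ defines such an operator. We compare two of them at all positions and at all scales $\alpha\le0$:
\[
\|\cF-\cF'\|_N:=\sup_{x\in\cX_N}\ \sup_{u\in\R^2,\,\alpha\le0}\big|\cF[x]-\cF'[x]\big|(u,\alpha)=\sup_{x\in\cX_N}|F(x)-F'(x)|.
\]
A Lipschitz field $\tau:\R^2\to\R^2$, with Lipschitz constant $|\nabla\tau|_\infty$, acts by $D_\tau x(u)=x(u-\tau(u))$ and $D_\tau f(u,\alpha)=f(u-\tau(u),\alpha)$. For $\Gamma\ge1$, an $\cst$-equivariant operator is \emph{$\Gamma$-stable} if the following hold for all images $x,y$.

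\textbf{(S1)} Locality and stability to noise: $|F(x)-F(y)|\le\Gamma\|x-y\|_{L^2(\Gamma D)}$.

\textbf{(S2)} Stability to deformations: $\|\cF[D_\tau x]-D_\tau\cF[x]\|_\infty\le\Gamma|\nabla\tau|_\infty$ whenever $|\nabla\tau|_\infty\le1/5$.

Condition (S2) is the pointwise form of the commutator estimate \cite[Proposition 3]{zhu}. It is equivalent to
\begin{equation}\label{eq:S2}
|F(D_\tau x)-F(x)|\le\Gamma|\nabla\tau|_\infty\qquad\text{whenever }\tau(0)=0,\ |\nabla\tau|_\infty\le1/5.
\end{equation}
Indeed, (S2) at $(u,\alpha)$ is \eqref{eq:S2} for the image $x(u-\tau(u)+2^\alpha\cdot)$ and the field $2^{-\alpha}(\tau(u+2^\alpha\cdot)-\tau(u))$.

\subsection{Networks And Their Stability Certificates}

A \emph{network} $\cN$ of depth $L$ and gain $A\ge1$ computes $x^{(0)}(u,\alpha)=\sigma_0(x(u))$,
\begin{equation}\label{eq:layer}
x^{(l)}(u,\alpha)=\sigma_l\left(\iint2^{-2\alpha}W^{(l)}(2^{-\alpha}u',\alpha')\,x^{(l-1)}(u+u',\alpha+\alpha')\,du'd\alpha'\right),\quad1\le l\le L,
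\end{equation}
and outputs $\cN[x]=Ax^{(L)}$. Each $x^{(l)}$ has finitely many channels, and $x^{(L)}$ has one. The entry $W^{(l)}_{\lambda',\lambda}$ of the matrix $W^{(l)}$ connects input channel $\lambda'$ to output channel $\lambda$. It is Lipschitz and compactly supported. We also allow \emph{one-tap} networks, in which $W^{(l)}(u,\alpha')=V^{(l)}(u)\delta(\alpha')$ with $V^{(l)}$ Lipschitz and compactly supported, so that different scales do not interact. Every network is $\cst$-equivariant \cite[Theorem 1]{zhu}. Put
\[
B_l=\max_\lambda\sum_{\lambda'}\iint|W^{(l)}_{\lambda',\lambda}|\,du\,d\alpha',\qquad
C_l=\max_\lambda\sum_{\lambda'}\iint|u|\,|\nabla_uW^{(l)}_{\lambda',\lambda}|\,du\,d\alpha'.
\]
We use the following assumptions, the last of which implies the second.

\textbf{(A1)} Each activation $\sigma_l$, with its bias included, is non-expansive in the maximum norm over channels.

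\textbf{(A2)} $B_l\le1$ for all $l$.

\textbf{(A2$^+$)} $\iint\max_\lambda\sum_{\lambda'}|W^{(l)}_{\lambda',\lambda}|\,du\,d\alpha'\le1$ for all $l$.

Let $\varphi_m(s)=\sin(m\pi(s+1)/2)$ on $[-1,1]$, extended by zero, and let $\psi_{m_1m_2}(u)=\varphi_{m_1}(u_1)\varphi_{m_2}(u_2)$. These are the Dirichlet bases of \cite{zhu}. A network is an \emph{ScDCFNet with $k$ modes per axis and $K_\alpha$ modes in scale} if, for some real numbers $j_l$, every entry of $W^{(l)}$ is a linear combination of
\[
\psi_{m_1m_2}(2^{-j_l}u)\,\varphi_m(\alpha'),\qquad m_1,m_2\le k,\quad m\le K_\alpha.
\]
In a one-tap ScDCFNet, $\delta$ replaces $\varphi_m$. The next proposition is the known direction. It adapts the argument of \cite{qiu,zhu} to our norms. All proofs are given in the appendix.

\begin{prop}\label{prop:stable}
Let $\cN$ satisfy (A1) and (A2).

(a) $\cN$ satisfies (S2) with $\Gamma$ equal to its \emph{certificate} $\cC(\cN):=4A\sum_{l=1}^L(1+C_l)$.

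(b) If $\cN$ is an ScDCFNet with $k$ modes per axis, then $C_l\le5k$.

(c) If moreover $\cN$ is one-tap, satisfies (A2$^+$), and has $j_1\le\dots\le j_L$, then
\[
|\cN[x](0,0)-\cN[y](0,0)|\le Ak^22^{-2j_L}\|x-y\|_{L^1(L2^{j_L}D)}.
\]
\end{prop}

\begin{rmk}\label{rmk:model}
The convolutions and bases are those of \cite{zhu}, but the normalization differs. We take a maximum over channels instead of a mean square, and we allow a pointwise input activation and an output gain. Our activations may also mix channels. This is customary under norm constraints, since scalar ReLU networks with weights bounded by one in the maximum norm cannot even approximate $|t|$ \cite{huster,anil}. Finally, we let $C_l$ enter the certificate instead of imposing $C_l\le1$. Integration by parts gives $C_l\ge2B_l$, so the latter condition would halve the signal at every layer.
\end{rmk}

\section{Approximation of Stable Operators by ScDCFNet}

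Our main result reverses Proposition~\ref{prop:stable}.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\cF$ be $1$-stable, let $0<\eps<1$, and let $L\ge1$ and $b\ge4$ be integers with $b^L\ge cN/\eps^2$. Then there is an ScDCFNet $\cN$ of depth $L$, satisfying (A1) and (A2$^+$), with
\[
2^{j_l}=2b^{\,l-L},\qquad A\le c/\eps,\qquad k\le c\,Lb/\eps^3,\qquad\text{and}\qquad\|\cF-\cN\|_N\le\eps.
\]
It can be taken either one-tap or with $K_\alpha=Lk$ modes in scale. Only the biases of its last layer depend on $\cF$. In particular, the choice $b=4$ gives
\[
L=O(\log(N/\eps)),\qquad k=O(\eps^{-3}\log(N/\eps)),\qquad\cC(\cN)=O(\eps^{-4}\log^2(N/\eps)).
\]
\end{thm}

The two directions together give a characterization. Here ``polylogarithmic'' means $(\log N)^{O(1)}$, with an exponent that may depend on $r$.

\begin{cor}\label{cor:iff}
For a sequence $(\cF_N)$ of $\cst$-equivariant operators, the following are equivalent.

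(i) For every $r>0$ and all large $N$, there is a $\Gamma$-stable operator $\cF$ with $\Gamma$ polylogarithmic and $\|\cF_N-\cF\|_N\le(\log N)^{-r}$.

(ii) For every $r>0$ and all large $N$, there is a one-tap ScDCFNet $\cN$ with $\|\cF_N-\cN\|_N\le(\log N)^{-r}$ which satisfies (A1) and (A2$^+$), has depth $O(\log N)$ and $j_1\le\dots\le j_L$, and has $k$, $A$ and $2^{|j_L|}$ polylogarithmic.
\end{cor}

The ablation study in \cite{zhu} found that accuracy degrades only mildly when few modes are kept. With more layers, the expansion can in fact be cut to a fixed length.

\begin{thm}\label{thm:three}
Let $\cF$ be $1$-stable and $0<\eps<1$. There is a one-tap ScDCFNet $\cN$ which uses only $\psi_{11},\psi_{21},\psi_{12}$, satisfies (A1) and (A2), has gain at most $c/\eps$ and depth at most $c\eps^{-12}\log^5(N/\eps)$, and achieves $\|\cF-\cN\|_N\le\eps$. With only the first two modes, some $1$-stable operator cannot be approximated at any depth, width or gain.
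\end{thm}

For fixed $\eps$ and prescribed $L$, Theorem~\ref{thm:main} uses $k=O(LN^{1/L})$ modes per axis. The exponent is optimal. The next theorem does not restrict the width, the filter basis, or the supports of the filters in space and scale.

\begin{thm}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that, for every $N$, some $1$-stable operator $\cF$ has the following property. Every network $\cN$ satisfying (A1), (A2) and $\|\cF-\cN\|_N\le\eps_0$ obeys
\begin{equation}\label{eq:lower}
1+\max_lC_l\ \ge\ \frac{N^{1/L}}{c\,A^2L^2(\log N)^{48}}.
\end{equation}
\end{thm}

By Proposition~\ref{prop:stable}(b), the same bound holds for $1+5k$. Since $A^2L^2(1+\max_lC_l)\le\cC(\cN)^3$, the certificate at any fixed depth is at least a power of $N$, and a polylogarithmic certificate forces $L=\Omega(\log N/\log\log N)$. Also $\cC(\cN)\ge L$. Hence, at a fixed accuracy $\eps\le\eps_0$, the certificate needed to approximate all $1$-stable operators lies between the orders $\log N/\log\log N$ and $\log^2N$.

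\begin{rmk}
Interaction between scales causes a boundary error when the scale axis is truncated, and it is often omitted for that reason \cite{sosnovik,zhu,gao}. Theorem~\ref{thm:main} holds without it, while Theorem~\ref{thm:lower} allows it. In the worst case, it therefore improves the trade-off between depth and filter frequency by at most logarithmic factors.
\end{rmk}

\section{Construction}\label{sec:construction}

We now describe the network of Theorem~\ref{thm:main}. Put $r_l=2b^{\,l-L}$ for $0\le l\le L$, and $\gamma=8/\eps$. The hypothesis on $b^L$ makes $Nr_0$ at most a small constant times $\eps^2$. In particular, $Nr_0\le1$.

\subsection{A Multiscale Matching Cost}

For an image $x$ and a template $y$, both in $\cX_N$, define
\begin{align}
e_0(u,\alpha,p)&=|x(u)-y(p)|,\nonumber\\
\tilde e_l(u,\alpha,p)&=\min_{\xi\in\R^2}\big\{e_l(u,\alpha,p+\xi)+\gamma|\xi|/r_l\big\},\label{eq:min}\\
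e_l(u,\alpha,p)&=\frac14\int_D\tilde e_{l-1}(u+2^\alpha r_ls,\ \alpha,\ p+r_ls)\,ds,\label{eq:avg}
\end{align}
and let $E(x,y)=e_L(0,0,0)$. The minimum acts only on the template position $p$, which will be a channel index. The image position $u$ is only averaged. This is what allows the layers to satisfy (A2$^+$).

The recursion lets different parts of the image move independently, so it may tear the image at every scale. Nevertheless, it controls every stable functional with constants independent of $L$.

\begin{prop}\label{prop:cost}
For $x,y\in\cX_N$, we have $E(x,y)\le\sup_{3D}|x-y|$. If $\cF$ is $1$-stable, then
\[
|F(x)-F(y)|\le\gamma^{-1}+c\,\big(E(x,y)+Nr_0\big)^{1/2}.
\]
\end{prop}

\subsection{Channels And Activations}

Let $\cY\subset\cX_N$ be a finite set of templates. By reflecting across the sides of $3D$, we may assume that each is $12\mathbb Z^2$-periodic. This preserves membership in $\cX_N$, the values on $3D$, and the value of $F$. Let $P$ be a grid in the torus $\R^2/12\mathbb Z^2$, containing $0$, such that every point $p$ is within $r_1/k$ of its nearest grid point $[p]$. The channels are the pairs $(y,p)\in\cY\times P$. Define
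\[
\pi_l(z)_{y,p}=\min_{p'\in P}\big\{z_{y,p'}+\gamma\dist(p,p')/r_l\big\},
\]
and take the activations
\begin{equation}\label{eq:act}
\sigma_0(t)=\pi_0\big((|t-y(p)|)_{y,p}\big),\qquad\sigma_l=\pi_l\ \ (0<l<L),\qquad\sigma_L(z)=\min_{y\in\cY}\big\{z_{y,0}+F(y)/A\big\}.
\end{equation}
They satisfy (A1).

\subsection{Filters}

Let $J_k$ be a Jackson kernel of period $4$. This is an even, nonnegative trigonometric polynomial of degree at most $k$ with $\int_{-2}^2J_k=1$ and $\int_{-2}^2|t|J_k(t)\,dt\le c/k$ \cite[Chapter 7]{devore}. Set
\[
S_k(s,t)=J_k(s-t)-J_k(s+t+2)\ \text{ on }[-1,1]^2,\qquad\mathbf S(s,t)=S_k(s_1,t_1)S_k(s_2,t_2)\ \text{ on }D\times D.
\]
The identity $\cos\frac{m\pi(s-t)}2-\cos\frac{m\pi(s+t+2)}2=2\varphi_m(s)\varphi_m(t)$ shows that $S_k$ lies in the span of $\varphi_1,\dots,\varphi_k$ in each variable. Channels of different templates are not connected. Within one template, the filters are supported on $r_lD$ and given by
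\begin{equation}\label{eq:filter}
V^{(l)}_{(y,p'),(y,p)}(r_ls)=\frac1{4r_l^2}\int_{\{t\in D:\ [p+r_lt]=p'\}}\mathbf S(s,t)\,dt,\qquad s\in D.
\end{equation}
Finally, $W^{(l)}(u,\alpha')$ is either $V^{(l)}(u)\delta(\alpha')$ or $V^{(l)}(u)S_{Lk}(0,\alpha')$, the latter on $|\alpha'|\le1$.

\begin{rmk}
The width is $|\cY||P|$, where $|P|\le c\eps^{-6}L^2b^{2L}$. For uniform approximation, $\cY$ is a net of $\cX_N$ and is exponentially large. To fit $F$ on $n$ given images, one can use these images as templates. With $b=4$ and $\eps$ fixed, the width is then $O(nN^2\log^2N)$, which is nearly linear in the size of the data. The certificate is unchanged and holds for all inputs.
\end{rmk}

\section{Conclusion}

We have shown that, up to logarithmic factors, a local $\cst$-equivariant operator is close to one that is stable to noise and deformations exactly when it is close to a deep normalized network with low-frequency filters. In this sense, neither filter truncation nor the layer-by-layer stability estimate excludes any stable operator. Nearly logarithmic depth is necessary for this conclusion.

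Two questions remain open. The first is the exact order of the optimal certificate between $\log N/\log\log N$ and $\log^2N$. The second is whether a fixed number of modes suffices under (A2$^+$). We make no claim about the mean-square channel norm, or about whether training finds the networks constructed here.

\appendix
\section{Proofs}

The features of the zero image are constant in $(u,\alpha)$. We may subtract these constants and absorb them into the activations, which changes $\cN$ only by a constant. In the proofs of Proposition~\ref{prop:stable} and Lemma~\ref{lem:local} we therefore assume $\sigma_l(0)=0$. By (A1) and (A2), all features are then bounded by $1$.

\subsection{Proof of Proposition~\ref{prop:stable}}

(a) Let $\tau(0)=0$, $\theta=|\nabla\tau|_\infty\le1/5$, and $\rho_t=\mathrm{id}-t\tau$ for $0\le t\le1$. Each $\rho_t$ is a bi-Lipschitz bijection. We have $\det\nabla\rho_t\ge16/25$, $|1-\det\nabla\rho_t|\le11\theta/5$, and $|\tau(s)|\le\frac54\theta|\rho_t(s)|$. For a scalar filter $W$ and $|f|\le1$, changes of variables give
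\begin{align}
\Big|\int W\,(f\circ\rho_1-f)\Big|&\le\int\big|W-(W\circ\rho_1)\det\nabla\rho_1\big|\nonumber\\
&\le\int_0^1\!\!\int|\nabla W(\rho_t(s))|\,|\tau(s)|\,ds\,dt+\frac{11\theta}5\int|W\circ\rho_1|\nonumber\\
&\le2\theta\int|s|\,|\nabla W|+4\theta\int|W|.\label{eq:comm}
\end{align}
Sum over input channels and integrate in $\alpha'$. After the rescaling used for \eqref{eq:S2}, this shows that layer $l$ commutes with any $D_\tau$ up to $4(1+C_l)|\nabla\tau|_\infty$, at every $(u,\alpha)$. The layers are non-expansive in the supremum norm and $\sigma_0$ commutes with $D_\tau$, so the errors add.

(b) By dilation, take $j_l=0$. The odd periodic extension of an entry $W$ has period $4$ and degree at most $k$ in each spatial variable. Bernstein's inequality in $L^1$ \cite[Chapter 4]{devore} gives $\|\partial_iW\|_1\le\frac{\pi k}2\|W\|_1$. Since $|u|\le\sqrt2$ on $D$, we get $C_l\le\sqrt2\pi kB_l\le5k$.

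(c) Let $h_l(u)=\max_\lambda\sum_{\lambda'}|V^{(l)}_{\lambda',\lambda}(u)|$, the operator norm of $V^{(l)}(u)$. By induction, the difference of the outputs is at most $A\int(h_1*\dots*h_L)|x-y|$. The convolution is supported in $L2^{j_L}D$, and it is bounded by $\sup h_L$ because $\int h_l\le1$. The $\psi_{m_1m_2}$ are orthonormal and bounded by $1$. So the coefficient of $2^{-2j_L}\psi_{m_1m_2}(2^{-j_L}u)$ in $V^{(L)}$ is a matrix of norm at most $\int h_L\le1$. Thus $\sup h_L\le k^22^{-2j_L}$. \qed

\subsection{Proof of Proposition~\ref{prop:cost}}

We use two standard facts about $v\in BV(\R^2;\R^2)$ with total variation $\TV(v)$ \cite[Theorems 3.47 and 5.34]{afp}. First, $\|v\|_{L^2}\le c\TV(v)$. Second, for each $\theta>0$, some $\theta$-Lipschitz map agrees with $v$ outside a set of measure at most $c\TV(v)/\theta$.

\begin{lemma}\label{lem:trunc}
The Lipschitz map in the second fact can be taken to vanish at $0$.
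\end{lemma}

\begin{proof}
Let $\bar w$ be $\theta/2$-Lipschitz and equal to $v$ outside a set $Z$ with $|Z|\le c\TV(v)/\theta$. Put $\varrho=|\bar w(0)|/\theta$, which we may assume positive. On the disk of radius $\varrho$ about $0$, we have $|\bar w|\ge\theta\varrho/2$. Either $Z$ covers half of this disk, or $\|v\|_{L^2}\ge\theta\varrho^2/2$. In both cases $\varrho^2\le c\TV(v)/\theta$. The map $\bar w(z)-\bar w(0)(1-|z|/(2\varrho))_+$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
The first claim follows by taking $\xi=0$ in \eqref{eq:min}, since $\sum_{l=1}^Lr_l<3$.

For the second, fix $\alpha=0$, omit it from the notation, and write $E=E(x,y)$. Let $\cQ_l$ be the partition of $2D$ into $4/r_l^2$ squares of side $2r_l$, and let $o_Q$ be the center of $Q$. Each square of $\cQ_l$ has $b^2$ children in $\cQ_{l-1}$. We choose a point $u_Q$ and a displacement $t_Q$ for every square, starting from $u_{2D}=t_{2D}=0$.

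Suppose this has been done on $\cQ_l$. For $\zeta_l\in r_{l-1}D$ and a child $Q'$ of $Q\in\cQ_l$, put
\[
u_{Q'}=u_Q+o_{Q'}-o_Q+\zeta_l.
\]
If $\zeta_l$ and the child are chosen uniformly and independently, then $u_{Q'}-u_Q$ is uniform on $r_lD$. By \eqref{eq:avg}, there is therefore one value of $\zeta_l$, common to all $Q\in\cQ_l$, with
\[
\avg_{Q'\in\cQ_{l-1}}\tilde e_{l-1}(u_{Q'},u_{Q'}+t_Q)\le\avg_{Q\in\cQ_l}e_l(u_Q,u_Q+t_Q).
\]
On the left, $Q$ is the parent of $Q'$. Fix this $\zeta_l$. Let $\xi_{Q'}$ attain the minimum in \eqref{eq:min} for the term indexed by $Q'$, and set $t_{Q'}=t_Q+\xi_{Q'}$. Chaining these inequalities gives
\begin{equation}\label{eq:chain}
\avg_{Q\in\cQ_0}|x(u_Q)-y(u_Q+t_Q)|+\gamma\sum_{l=0}^{L-1}\avg_{Q\in\cQ_l}\frac{|\xi_Q|}{r_l}\le E.
\end{equation}

Let $\zeta=\sum_l\zeta_l$. Since $b\ge4$, we have $\zeta\in\frac23D$, so $2D+\zeta$ contains $D$. For $Q\in\cQ_0$, the point $u_Q$ is the center of $Q+\zeta$. Define
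\[
v=\sum_{l=0}^{L-1}\sum_{Q\in\cQ_l}\xi_Q\mathbf 1_{Q+\zeta},
\]
which equals $t_Q$ on $Q+\zeta$ for $Q\in\cQ_0$. A square of $\cQ_l$ has perimeter $8r_l$, and $x,y$ are $N$-Lipschitz. Hence \eqref{eq:chain} yields
\[
\TV(v)\le32E/\gamma,\qquad\int_D|x(z)-y(z+v(z))|\,dz\le16(E+3Nr_0).
\]
Lemma~\ref{lem:trunc} with $\theta=1/\gamma$ gives a field $\tau$ with $\tau(0)=0$ and $|\nabla\tau|_\infty\le1/\gamma<1/5$, which equals $-v$ outside a set of measure $cE$. As images take values in $[0,1]$,
\[
\|x-D_\tau y\|_{L^2(D)}^2\le\|x-D_\tau y\|_{L^1(D)}\le c(E+Nr_0).
\]
Now apply (S1) to the pair $x,D_\tau y$, and \eqref{eq:S2} to $y$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} And Corollary~\ref{cor:iff}}

We need one estimate on the kernels.

\begin{lemma}\label{lem:kernel}
Let $\kappa(s)=1-\int S_k(s,t)\,dt$, with all integrals over $[-1,1]$. Then $\kappa\ge0$ and
\[
\int|S_k(s,t)|\,dt\le1,\qquad\int|S_k(s,t)||s-t|\,dt\le\frac ck,\qquad\int\kappa\le\frac ck,\qquad\kappa(0)\le\frac ck.
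\]
Consequently, if $g(s,t)$ is bounded by $1$ and $\Lambda$-Lipschitz in $t$, then
\begin{equation}\label{eq:diag}
\Big|\frac14\iint_{D\times D}\mathbf S(s,t)g(s,t)\,dt\,ds-\frac14\int_Dg(s,s)\,ds\Big|\le\frac{c(\Lambda+1)}k.
\end{equation}
\end{lemma}

\begin{proof}
As $t$ runs over $[-1,1]$, the arguments $s-t$ and $s+t+2$ together run once over the period $[s-1,s+3]$. This gives the first bound and the formula $\kappa(s)=2\int J_k(s+t+2)\,dt$. The second bound follows from $|s-t|\le\dist(s+t+2,4\mathbb Z)$. The last two follow from
\[
\int\kappa=2\int_0^4J_k(w)\dist(w,4\mathbb Z)\,dw,\qquad\kappa(0)=2\int_1^3J_k.
\]
For \eqref{eq:diag}, replace $g(s,t)$ by $g(s,s)$ at a cost of $c\Lambda/k$. Then use $|1-\int_D\mathbf S(s,t)\,dt|\le\kappa(s_1)+\kappa(s_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first express $F$ through the matching cost. In Proposition~\ref{prop:cost}, we have $\gamma^{-1}=\eps/8$ and $c\sqrt E\le\eps/4+c^2E/\eps$. The hypothesis on $b^L$ gives $c\sqrt{Nr_0}\le\eps/8$. So there is $1\le A\le c/\eps$, independent of $F$, such that
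\[
|F(x)-F(y)|\le\eps/2+AE(x,y)\qquad(x,y\in\cX_N).
\]
By the Arzel\`a--Ascoli theorem, choose a finite $\cY$ such that every $x\in\cX_N$ is uniformly within $\eps/(6A)$ of some $y\in\cY$ on $3D$. For this $y$, we have $F(y)\le F(x)+\eps/3$ by (S1), and $AE(x,y)\le\eps/6$. Therefore
\begin{equation}\label{eq:mcshane}
\Big|F(x)-\min_{y\in\cY}\{F(y)+AE(x,y)\}\Big|\le\eps/2\qquad(x\in\cX_N).
\end{equation}

We next show that the network of Section~\ref{sec:construction} computes this minimum up to $\eps/2$. For fixed $p$, the domains of integration in \eqref{eq:filter} partition $D$. By Lemma~\ref{lem:kernel}, every row sum of $|V^{(l)}(u)|$ is at most $1/(4r_l^2)$ on $r_lD$. Thus (A2$^+$) holds for both choices of the filter in scale.

All $e_l$ and $\tilde e_l$ take values in $[0,1]$ and are periodic in $p$. The function $\tilde e_l$ is $\gamma/r_l$-Lipschitz in $p$. Hence $e_l$ is $\gamma/r_0$-Lipschitz in $p$, where for $l=0$ we use $Nr_0\le1$. Consider what each operation of the one-tap network does to exact samples on $P$.

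\emph{The activation.} Rounding the minimizer in \eqref{eq:min} to $P$ shows that $\pi_l$ maps the samples of $e_l$ to those of $\tilde e_l$, with error at most $2(\gamma/r_0)(r_1/k)=2\gamma b/k$.

\emph{The convolution.} The filters \eqref{eq:filter} map the samples of $\tilde e_{l-1}$ to
\[
\frac14\iint_{D\times D}\mathbf S(s,t)\,\tilde e_{l-1}(u+2^\alpha r_ls,\ \alpha,\ [p+r_lt])\,dt\,ds.
\]
Removing the rounding costs at most $\gamma b/k$. The function
\begin{equation}\label{eq:g}
g(s,t)=\tilde e_{l-1}(u+2^\alpha r_ls,\ \alpha,\ p+r_lt)
\end{equation}
is $\gamma b$-Lipschitz in $t$. By \eqref{eq:diag} and \eqref{eq:avg}, the result is within $c\gamma b/k$ of $e_l(u,\alpha,p)$.

Both operations are non-expansive in the supremum norm, so these errors add. The input $z_{y,0}$ of $\sigma_L$ at $(u,\alpha)=(0,0)$ is thus within $cL\gamma b/k$ of $E(x,y)$. After multiplication by $A$, this error is at most $\eps/2$ for $k=\lceil cLb/\eps^3\rceil$. Together with \eqref{eq:act} and \eqref{eq:mcshane}, this proves the one-tap case.

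For the filter $S_{Lk}(0,\alpha')$, we claim that $e_l$ and $\tilde e_l$ are $cl\gamma b$-Lipschitz in $\alpha$. This is clear for $l=0$, and \eqref{eq:min} preserves the constant. For $0<\delta\le1$, the value $e_l(u,\alpha+\delta,p)$ is the mean over $s\in2^\delta D$ of
\[
\tilde e_{l-1}(u+2^\alpha r_ls,\ \alpha+\delta,\ p+2^{-\delta}r_ls).
\]
Replacing $\alpha+\delta$ by $\alpha$ is controlled by induction. Replacing $2^{-\delta}$ by $1$ costs $c\gamma b\delta$, and replacing $2^\delta D$ by $D$ costs $c\delta$. This proves the claim. By Lemma~\ref{lem:kernel} with $Lk$ in place of $k$, the convolution in scale changes $\tilde e_{l-1}$ by at most $c\gamma b/k$. The previous estimate is therefore unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Proposition~\ref{prop:stable} and the Cauchy--Schwarz inequality show that (ii) implies (i). Conversely, let $\cF$ be $\Gamma$-stable. Then $F'(x)=\Gamma^{-2}F(x(\cdot/\Gamma))$ defines a $1$-stable operator, and $F(x)=\Gamma^2F'(x(\Gamma\cdot))$. Apply Theorem~\ref{thm:main} to $F'$ with $b=4$, resolution $\Gamma N$, and accuracy $\Gamma^{-2}(\log N)^{-r-1}$. Dilate the filters by $\Gamma$ and multiply the gain by $\Gamma^2$. Combined with (i) for the exponent $r+1$, this gives (ii).
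\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

Take the one-tap network above, with $b=4$ and the least admissible $L$. It suffices to replace each convolution \eqref{eq:filter} by $k^4+1$ three-mode layers that satisfy (A2) and have the same error bound $c\gamma b/k$.

For $t\in D$, define on $D$
\[
\beta_t(s)=\frac{\pi^2}{16}\cos\frac{\pi s_1}2\cos\frac{\pi s_2}2\Big(1+\frac{t_1}2\sin\frac{\pi s_1}2+\frac{t_2}2\sin\frac{\pi s_2}2\Big).
\]
This is a probability density in the span of $\psi_{11},\psi_{21},\psi_{12}$, and its mean is $t/8$. Let $m=k^4$, divide $D$ into $m^2$ equal squares, and let $H$ be the set of their centers. Dilations below preserve total mass.

The first $m$ layers have identity activations and channels $(y,p',t)$ with $t\in H$. In channel $(y,p',t)$, they filter the input channel $(y,p')$ a total of $m$ times by $\beta_t$ dilated to $(8r_l/m)D$. The last layer forms channel $(y,p)$ by filtering the channels $(y,[p+r_lt],t)$ with $\beta_0$ dilated to $(r_l/k)D$ and averaging over $t\in H$. It then applies $\sigma_l$. All these layers satisfy (A2).

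To compute the result, let $U$ be uniform on $D$ and let $T\in H$ be the center of its square. Given $T$, let $Z'$ be $8/m$ times a sum of $m$ independent samples from $\beta_T$. Let $Y$ be independent with density $\beta_0$, and put $Z=Z'+Y/k$. Up to the rounding error $\gamma b/k$, the new convolutions map the samples of $\tilde e_{l-1}$ to $\mathbb E\,g(Z,T)$, with $g$ as in \eqref{eq:g}.

A variance bound gives $\mathbb E|Z'-T|\le c/k^2$. Hence $\mathbb E|Z'-U|\le c/k^2$ and $\mathbb E|Z-T|\le c/k$. The gradient of the density of $Y/k$ has $L^1$ norm at most $ck$, so the densities of $Z$ and $U+Y/k$ differ by at most $c/k$ in $L^1$. So do those of $U+Y/k$ and $U$. Therefore
\[
|\mathbb E\,g(Z,T)-\mathbb E\,g(U,U)|\le\gamma b\,\mathbb E|Z-T|+|\mathbb E\,g(Z,Z)-\mathbb E\,g(U,U)|\le c\gamma b/k.
\]
Since $\mathbb E\,g(U,U)=e_l(u,\alpha,p)$, this is the required bound. The total depth is $L(k^4+1)\le c\eps^{-12}\log^5(N/\eps)$.

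Finally, the first two modes are $\psi_{11}$ and, up to exchanging the axes, $\psi_{21}$. Both are even in $u_2$. For a network built from them, $\cN[x](0,0)$ is unchanged when $x$ is reflected by $u_2\mapsto-u_2$. By \eqref{eq:comm}, a small multiple of $x\mapsto\int\psi_{12}x$ defines a $1$-stable operator. It is not identically zero on $\cX_N$, and it changes sign under this reflection. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We build a hierarchy of tiles with two properties. No small deformation matches two different tiles of the same level. Yet all tiles of one level contain the same smaller tiles in the same proportions, so a filter that varies slowly across them cannot tell them apart.

\textbf{The tiles.} For $i\ge0$, let $m_i=64(i+1)^2$ and $\Delta_i=(9m_i)^8$, and choose a prime $q_i\in[2^{19}\Delta_i,2^{20}\Delta_i]$. Join two distinct nonzero row vectors in $\mathbb F_{q_i}^2$ by an edge if they can be named $a,a'$ so that
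\begin{equation}\label{eq:edge}
aM=a'M'
\end{equation}
for some integer $2\times2$ matrices $M,M'$ with entries in $[-4m_i,4m_i]$ and $M$ invertible modulo $q_i$. There are at most $\Delta_i$ such pairs of matrices, and $a',M,M'$ determine $a$. So the average degree is at most $2\Delta_i$. By Tur\'an's theorem, there is an independent set of size at least
\[
\frac{q_i^2-1}{2\Delta_i+1}\ge\frac{q_i^2}{4\Delta_i}\ge2^{36}\Delta_i\ge2^{20}\Delta_{i+1}\ge q_{i+1}.
\]
Fix an independent set $\mathcal A_i$ of size $q_{i+1}$, and identify it with $\mathbb F_{q_{i+1}}$ by any bijection.

A level-$0$ tile is a unit square, labeled by a color in $\{0,\dots,q_0-1\}$. For $a\in\mathcal A_i$, the level-$(i+1)$ tile with label $a$ is the $q_i\times q_i$ array which has, at position $z\in\{0,\dots,q_i-1\}^2$, the level-$i$ tile with label $a\cdot z$. Since $a\ne0$, it contains every level-$i$ tile exactly $q_i$ times. A level-$i$ tile has side $n_i=q_0\cdots q_{i-1}$.

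An \emph{$i$-tiling} assigns a level-$i$ tile to each half-open square of the grid $n_i\mathbb Z^2$. It is also a $j$-tiling for every $j\le i$. For a tiling $\chi$, let $\chi(z)$ be the color at $z\in\R^2$. Let $d(z)$ be the distance from $z$ to the lines of the unit grid, and define the $1000$-Lipschitz image
\[
x_\chi(z)=q_0^{-1}\chi(z)\min\{1,1000\,d(z)\}.
\]

\begin{lemma}\label{lem:sep}
Let $\chi,\chi'$ be $i$-tilings and let $\phi:\R^2\to\R^2$ be $2$-Lipschitz. Let $Q$ be a level-$i$ tile of $\chi$ such that $\phi(Q)$ meets no level-$i$ tile of $\chi'$ with the same label. Then $\chi=\chi'\circ\phi$ on at most a fraction $\sum_{j<i}16/m_j<1/2$ of $Q$.
\end{lemma}

\begin{proof}
The case $i=0$ is immediate. Assume the claim for $i$, write $m=m_i$ and $q=q_i$, and let $Q$ have level $i+1$ and label $a$. Call a level-$i$ subtile of $Q$ \emph{matched} if its image meets a level-$i$ tile of $\chi'$ with the same label. The induction hypothesis applies to the other subtiles. So it suffices to show that at most a fraction $16/m$ are matched.

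Divide the positions in $Q$ into at most $4q^2/m^2$ blocks of size at most $m\times m$. The image of a block has diameter less than $3mn_i<n_{i+1}$, so it meets at most four level-$(i+1)$ tiles. Fix one of them, with label $a'\ne a$.

Suppose that three non-collinear positions $z_0,z_1,z_2$ of the block are matched to positions $z_0',z_1',z_2'$ of this tile. Let $M$ have columns $z_1-z_0$ and $z_2-z_0$, and define $M'$ likewise. Then $0<|\det M|\le2m^2<q$, all entries are at most $3m+1\le4m$ in absolute value, and \eqref{eq:edge} holds. This contradicts the independence of $\mathcal A_i$.

The positions matched into the fixed tile are thus collinear, so there are at most $m$ of them. In total, at most $4m\cdot4q^2/m^2=16q^2/m$ positions are matched.
\end{proof}

The next lemma says that, on tilings, each layer enlarges the effective receptive field by a bounded factor, whatever the supports of its filters.

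\begin{lemma}\label{lem:local}
Let $\cN$ satisfy (A1) and (A2). Let $h\ge1$ and $0<\eta<1$, and put
\[
R=\max_lC_l,\qquad q=\max_{i\le h}q_i,\qquad\Theta=3q^2(1+R)/\eta^2.
\]
Suppose that $\Theta^L\le n_h$. If the images of two $h$-tilings $\chi,\chi'$ agree on the disk of radius $n_h$ about $0$, then $|\cN[x_\chi]-\cN[x_{\chi'}]|(0,\alpha)\le cAL\eta$ for every $\alpha$.
\end{lemma}

\begin{proof}
We construct measurable features $g_l[x](u,\alpha)$, bounded by $1$, with two properties. First, $g_l[x](u,\alpha)$ depends only on $\alpha$ and on the restriction of $x(u+\cdot)$ to the disk of radius $\Theta^l$. Second, $\|x^{(l)}-g_l[x]\|_\infty\le cl\eta$ whenever $x$ is the image of an $h$-tiling. The case $l=L$ proves the lemma. Take $g_0[x]=x^{(0)}$.

Given $g_{l-1}$, put $\rho=\Theta^{l-1}$, and let $i$ be least with $n_i\ge\rho/\eta$. Since $\rho/\eta>1$ and $n_{h-1}\ge\Theta^l/q\ge\rho/\eta$, we have $1\le i\le h-1$. By minimality, $n_{i+1}\le q^2\rho/\eta$.

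Call a point \emph{interior} if it is farther than $\rho$ from the boundary of its level-$i$ tile. All but a fraction $4\eta$ of each tile is interior. At an interior point, $g_{l-1}[x]$ is determined by $\alpha$, the label of the tile, and the position within it. Every level-$(i+1)$ tile contains all level-$i$ labels equally often. Hence the mean of $g_{l-1}[x](\cdot,\alpha)\mathbf 1_{\mathrm{interior}}$ over a level-$(i+1)$ tile is a vector $\mu(\alpha)$ that depends on neither the tile nor the tiling. The mean of $g_{l-1}[x](\cdot,\alpha)$ over any such tile is within $4\eta$ of $\mu(\alpha)$ in every channel.

Put $\varrho=n_{i+1}(1+R)/\eta$ and $\omega(u')=\min\{1,(|u'|/\varrho-1)_+\}$. Fix $(u,\alpha)$, and split the dilated filter $W_\alpha=2^{-2\alpha}W^{(l)}(2^{-\alpha}u',\alpha')$ into a near part $(1-\omega)W_\alpha$ and a far part $U=\omega W_\alpha$. The quantities $B_l$ and $C_l$ are invariant under dilation. Since $|\nabla\omega|\le1/\varrho$ and $\omega\le|u'|/\varrho$, we have for every $\lambda$
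\[
\sum_{\lambda'}\iint|\nabla_{u'}U_{\lambda',\lambda}|\le\frac{1+R}\varrho=\frac\eta{n_{i+1}}.
\]
Let $\bar U$ be obtained by averaging $U$ in $u'$ over each square $Q-u$, where $Q$ runs over the level-$(i+1)$ tiles. The $L^1$ Poincar\'e inequality on these squares gives $\sum_{\lambda'}\iint|U_{\lambda',\lambda}-\bar U_{\lambda',\lambda}|\le c\eta$. Moreover, $\bar U$ is constant on each square and satisfies (A2). Writing $U=(U-\bar U)+\bar U$, we obtain in every channel
\begin{equation}\label{eq:far}
\Big|\iint U(u',\alpha')\big(g_{l-1}[x](u+u',\alpha+\alpha')-\mu(\alpha+\alpha')\big)\,du'd\alpha'\Big|\le c\eta.
\end{equation}

Define $g_l[x](u,\alpha)$ by clipping each coordinate of
\[
\sigma_l\Big(\iint(1-\omega)W_\alpha\,g_{l-1}[x](u+u',\alpha+\alpha')\,du'd\alpha'+\iint U\,\mu(\alpha+\alpha')\,du'd\alpha'\Big)
\]
to $[-1,1]$. The second integral depends only on $\alpha$. So $g_l$ depends on the image only within distance $\rho+2\varrho\le\Theta^l$ of $u$. By (A1), (A2) and \eqref{eq:far}, the error grows by at most $c\eta$. Clipping does not increase it, because $x^{(l)}$ is bounded by $1$.
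\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For bounded $N$, \eqref{eq:lower} holds once $c$ is large. So assume $N\ge4000n_1$, and let $h$ be largest with $4000n_h\le N$. Then $h\le\log N$, and $q=\max_{i\le h}q_i$ satisfies
\[
q\le c(\log N)^{16},\qquad n_h>N/(4000q).
\]
Let $\chi'$ be an $h$-tiling whose tiles all have the same label. Obtain $\chi$ from it by changing the label of the tile $[n_h,2n_h)^2$. Put $x=x_{\chi'}(4n_h\cdot)$ and $y=x_\chi(4n_h\cdot)$. These images belong to $\cX_N$ and differ only on $Q^*=[1/4,1/2)^2$.

\emph{The operator.} For bi-Lipschitz bijections $\phi$ of $\R^2$ with $\phi(0)=0$, let $\ell(\phi)=\log(1+\Lip(\phi-\mathrm{id}))$. Then $\ell(\phi_1\circ\phi_2)\le\ell(\phi_1)+\ell(\phi_2)$. For an image $f$, define
\[
F(f)=\frac14\min\Big\{\log\frac65,\ \inf_\phi\Big(\ell(\phi)+\int_{Q^*}|y-f\circ\phi|\Big)\Big\}.
\]
Only maps with $\Lip(\phi-\mathrm{id})\le1/5$ affect this value. They send $Q^*$ into $D$ and have Jacobian at least $16/25$. Hence
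\[
|F(f)-F(f')|\le\tfrac{25}{64}\|f-f'\|_{L^1(D)}\le\|f-f'\|_{L^2(D)}.
\]
If $\phi=\mathrm{id}-\tau$ with $\tau$ as in \eqref{eq:S2}, then $\ell(\phi)$ and $\ell(\phi^{-1})$ are at most $\frac54|\nabla\tau|_\infty$. Subadditivity gives \eqref{eq:S2} with $\Gamma=1$. So $F$ defines a $1$-stable operator by \eqref{eq:functional}.

\emph{The operator separates $x$ and $y$.} Clearly $F(y)=0$. Let $\Lip(\phi-\mathrm{id})\le1/5$. By Lemma~\ref{lem:sep}, the colors underlying $y$ and $x\circ\phi$ differ on at least half of $Q^*$. The factor $\min\{1,1000\,d\}$ differs from $1$ on at most a fraction $0.004$ of any tile, and $\phi(Q^*)$ meets at most nine level-$h$ tiles. This factor therefore affects $y$ or $x\circ\phi$ on at most a fraction $0.004(1+9\cdot25/16)<1/6$ of $Q^*$. Thus $|y-x\circ\phi|\ge1/q_0$ on a third of $Q^*$, and
\[
F(x)\ge\frac1{192q_0}=:3\eps_0.
\]

\emph{The network bound.} If $\|\cF-\cN\|_N\le\eps_0$, then $\cN[x](0,0)$ and $\cN[y](0,0)$ differ by at least $\eps_0$. By equivariance, these are the outputs for $x_{\chi'}$ and $x_\chi$ at position $0$ and scale $\log_2(4n_h)$. Take $\eta=\eps_0/(2cAL)$, with $c\ge1$ the constant of Lemma~\ref{lem:local}. The conclusion of that lemma then fails, so $\Theta^L>n_h$. Hence
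\[
\frac{3q^2(1+R)}{\eta^2}>\Big(\frac N{4000q}\Big)^{1/L}\ge\frac{N^{1/L}}{4000q}.
\]
Since $q^3\le c(\log N)^{48}$, this is \eqref{eq:lower}.
\end{proof}

\end{document}
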